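# The Price of Reachability: Regret from Every State in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenberg and Mansour studied loop-free Markov decision processes (MDPs) with adversarial losses, bandit feedback and an unknown transition function. Over $T$ episodes, their regret bounds scale as $\sqrt T/\alpha$ if every policy reaches every state with probability at least $\alpha$, and as $T^{3/4}$ otherwise. Later work removed $\alpha$. We show that it cannot be removed once regret is also measured from states other than the initial one.

For every MDP and every $T$, we determine which vectors of per-state regrets are achievable, up to a factor polynomial in the size of the MDP and in $\ln T$. The lower bound holds for known transitions and i.i.d. losses. An efficient algorithm matches it for unknown transitions, against any adversary that does not see the learner's random draws in the current episode. In particular, if each state is reached with constant probability by some policy, then among algorithms with $\tilde O(\sqrt T)$ ordinary regret, the optimal regret from the worst state is $\min\{\sqrt{T/\alpha},\,T^{3/4}\}$, up to such a factor.

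## 1 Introduction

In an adversarial MDP the dynamics stay fixed while the losses change between episodes. Rosenberg and Mansour [1] gave the first algorithms that handle bandit feedback together with unknown dynamics. With state space $X$, action space $A$ and episodes of length $L$, their regret is $\tilde O(L|X|\sqrt{|A|T}/\alpha)$ under the reachability assumption and $\tilde O(L^{3/2}|X||A|^{1/4}T^{3/4})$ without it. The minimax regret for large $T$ is now known to be $\tilde\Theta(L\sqrt{|X||A|T})$, with no assumption [3, 4]. Reachability may therefore look like an artifact of the early analysis.

However, the later algorithms dispense with reachability by rarely visiting states that are not worth visiting. They promise nothing about the policy at those states. This matters if the agent can be pushed off its course, as it is in the perturbed MDP used by the second algorithm of [1]. We ask how far the results of [1] can be improved if the learner must also do well from other states.

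Give each state $y$ a budget $r(y)$ for the regret measured from $y$. Budgets limit exploration, because a detour at $x$ is charged to every state that leads to $x$. We define the *affordable reachability* $\alpha_r(z)$, the rate at which $z$ can be visited within these budgets. For $r=0$, its minimum over $z$ is the parameter $\alpha$ of [1]. Our main result is that, up to polynomial factors,
$$r\text{ is achievable}\iff r(z)\gtrsim\min\Big\{T,\sqrt{T/\alpha_r(z)}\Big\}\text{ for every state }z .$$
This has three consequences.

- A fixed MDP admits $\tilde O(\sqrt T)$ regret from all states if and only if it satisfies the assumption of [1]. For large $T$, the optimal dependence on $\alpha$ is then $1/\sqrt\alpha$.
- In every fixed MDP that violates the assumption, every algorithm with $\tilde O(\sqrt T)$ ordinary regret has worst-case regret $\tilde\Omega(T^{3/4})$ from some state. This includes the algorithms of [2, 3, 4]. The rate is attained if each state can be reached by some policy.
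- It is coNP-complete to decide whether $\tilde O(\sqrt T)$ regret is achievable from a given set of states. Nevertheless, our polynomial-time algorithm achieves it whenever it is possible.

These lower bounds concern the per-state criterion. The bounds of [1] on ordinary regret are not tight.

Section 2 defines the model and Section 3 states the results. Section 4 proves the lower bound, and Sections 5 and 6 present and analyze the algorithm. Technical proofs are in the appendices.

### 1.1 Related work

Even-Dar et al. [5] introduced adversarial MDPs and ran one expert algorithm per state. Neu et al. [6] extended this approach to bandit feedback, for known transitions and under the reachability assumption. The assumption was removed for ordinary regret by Zimin and Neu [7] with known transitions, and by Jin et al. [2] with unknown ones.

Regret at every decision point appears in games, as counterfactual regret [8] and sequential rationality [9]. The closest bandit result we know is by Hou [10]. His decentralized algorithm for $L$-stage trees has regret $O(T^{L/(L+1)})$ from every node, and he proves a lower bound for a restricted class of policies. Our learner is centralized, and our bounds cover every MDP, every budget and every algorithm.

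In bandits, Simchi-Levi and Wang [11] showed that regret $R$ forces estimation error of order $1/\sqrt R$. The same mechanism underlies Corollary 3.2(i). Wagenmaker et al. [12] found a related conflict between regret and policy identification.

Our policy update uses upper occupancy bounds [2], implicit exploration [13] and propagated bonuses [14]. Its state-dependent learning rates and the form of its bonus follow Dann et al. [15]. The new ingredients are the quantity $\alpha_r$, the exploration scheme that attains it, and an analysis that bounds the regret from each state in terms of that state's own visit probabilities.

## 2 Problem Formulation

The states are divided into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $k(x)$ is the layer of $x$. Let $X^\circ=X\setminus\{x_L\}$ and assume $|A|\ge2$. The transition function $P(\cdot|x,a)$ is supported on $X_{k(x)+1}$. A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ over $A$ to each $x\in X^\circ$. The letters $\sigma,\tau$ denote deterministic policies.

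In episode $t$ the learner chooses a policy $\pi_t$, possibly at random, and runs it from $x_0$. It observes its trajectory and the values of the loss function $\ell_t:X^\circ\times A\to[0,1]$ along it. In our upper bound, $\ell_t$ may depend on all earlier episodes but not on the learner's random draws in episode $t$.

Let $V^\pi(y;\ell)$ and $Q^\pi(y,a;\ell)$ be the expected loss of $\pi$ from $y$ and from $(y,a)$. The *regret from $y$* is
$$R_T(y)=\max_\pi\sum_{t=1}^T\big(V^{\pi_t}(y;\ell_t)-V^{\pi}(y;\ell_t)\big).$$
The ordinary regret is $R_T(x_0)$.

A *budget* is a function $r:X^\circ\to[0,T]$. An algorithm *meets* $r$ if $\mathbb E R_T(y)\le r(y)$ for every fixed loss sequence and every $y$ with $r(y)<T$. Thus $r(y)=T$ places no requirement on $y$.

Let $q^{P,\pi}(x|y)$ be the probability that $\pi$ visits $x$ when started at $y$. We omit $P$ when it is the true transition function, and $y$ when it is $x_0$. We use the performance difference identity
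$$V^{\pi}(y;\ell)-V^{\pi'}(y;\ell)=\sum_{x\in X^\circ}q^{\pi}(x|y)\,\big\langle\pi(\cdot|x)-\pi'(\cdot|x),\,Q^{\pi'}(x,\cdot;\ell)\big\rangle .\tag{1}$$

We also use two elementary facts. Since no state is visited twice, running $\pi$ is equivalent to drawing $\sigma(x)\sim\pi(\cdot|x)$ independently for all $x$ and running $\sigma$. Moreover, the trajectories of $\sigma$ and $\tau$ can be coupled to agree until they enter the set $\{\tau\ne\sigma\}=\{x:\tau(x)\ne\sigma(x)\}$.

## 3 Affordable Reachability

Suppose that $\sigma$ is optimal and that leaving it is costly. Deviating at $x$ in a fraction $f$ of the episodes costs the state $y$ about $fT\,q^\sigma(x|y)$. This suggests the following definition.

**Definition 3.1.** For a budget $r$, let
$$f^\sigma(x)=\min_{y:\,q^\sigma(x|y)>0}\frac{r(y)}{T\,q^\sigma(x|y)},\qquad f^\sigma(\tau)=\min_{x\in\{\tau\ne\sigma\}}f^\sigma(x),\qquad f^\sigma(\sigma)=1 .$$
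The affordable reachability of $z\in X^\circ$ is
$$\alpha_r(z)=\min_\sigma\max_\tau\,f^\sigma(\tau)\,q^\tau(z).$$

Taking $y=x$ shows that $f^\sigma\le1$. For $r=0$ we get $\alpha_0(z)=\min_\sigma q^\sigma(z)$, so the parameter of [1] is $\alpha=\min_z\alpha_0(z)$.

**Theorem 3.1.** *Fix any MDP and any $T$. If some algorithm meets $r$, even one that knows $P$, then every $z\in X^\circ$ satisfies*
$$r(z)\ge\frac1{32}\min\Bigg\{T,\ \sqrt{\frac{T}{2|X|\,\alpha_r(z)}}\Bigg\}.$$

**Theorem 3.2.** *Let $\delta\in(0,1)$ and $\iota=\ln(6|X|^2|A|T/\delta)$. Given any budget $r$, and without knowing $P$, Algorithm 1 runs in polynomial time. With probability at least $1-\delta$, it ensures for all $y\in X^\circ$ that*
$$R_T(y)\le2L|X|\,r(y)+C\sqrt{\frac{T}{\alpha_r(y)}},\qquad C=O\big(L^{3/2}|X|^{5/2}|A|^2\iota^2\big).$$

Combining the theorems with the trivial bound $R_T(y)\le LT$ shows that they match.

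**Corollary 3.1.** *If any algorithm meets $r$ in a given MDP, then in that MDP Algorithm 1 has $R_T(y)=O(C\sqrt{|X|})\cdot r(y)$ for all $y$, with probability at least $1-\delta$.*

The remaining corollaries are proved in Appendix D. Let $m=\min_{z}\max_\pi q^\pi(z)$.

**Corollary 3.2.** *Fix any MDP and let $\sqrt T\le R<T$.*

*(i) Suppose an algorithm has $\mathbb ER_T(x_0)\le R$ for all loss sequences. Then for some state $z$ and some loss sequence,*
$$\mathbb ER_T(z)\ge\frac{T}{46|X|\sqrt{\alpha T+R}} .$$

*(ii) With probability at least $1-\delta$, Algorithm 1 with $r\equiv R$ has $R_T(x_0)\le2L|X|R+C\sqrt T$ and*
$$\max_zR_T(z)\le2L|X|R+\frac{CT}{\sqrt{\max\{\alpha T,\,mR\}}} .$$

For $R=\tilde O(\sqrt T)$, both bounds on the worst state equal $\min\{\sqrt{T/\alpha},T^{3/4}\}$ up to factors polynomial in $|X|$, $|A|$, $1/m$ and $\iota$.

For a fixed MDP, the achievable exponents depend only on the support of $P$. Call $c:X^\circ\to[0,1]$ *achievable* if one can guarantee $\mathbb ER_T(y)=\tilde O(T^{c(y)})$ for all $y$ simultaneously.

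**Corollary 3.3.** *Fix an MDP with $m>0$, and let*
$$\beta_c(z)=\min_\sigma\ \max_{\tau:\,q^\tau(z)>0}\ \min\big\{c(y):q^\sigma(x|y)>0\text{ for some }x\in\{\tau\ne\sigma\}\big\},$$
*where the minimum of the empty set is $1$. Then $c$ is achievable if and only if $2c(z)+\beta_c(z)\ge2$ for every $z$. In particular, $c\equiv\frac12$ is achievable if and only if $\alpha>0$.*

**Corollary 3.4.** *Given an MDP with $m>0$ and $c:X^\circ\to\{\frac12,1\}$, deciding whether $c$ is achievable is coNP-complete, even for $L=4$ and $|A|=2$.*

## 4 The Lower Bound

We prove Theorem 3.1. Fix $z$ with $r(z)<T$, since otherwise there is nothing to prove. Let $\sigma$ attain the minimum in $\alpha_r(z)$, fix an action $a^+$, and set
$$n=\max\{1,\,2|X|T\alpha_r(z)\},\qquad\Delta=\frac1{12\sqrt n}.$$

We define two environments, indexed by $s\in\{+,-\}$. Draw $\xi_t\sim\mathrm{Bernoulli}(\frac12-s\Delta)$ independently, and let
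$$\ell_t(x,a)=\begin{cases}\mathbf 1\{a\ne\sigma(x)\}&\text{if }k(x)<k(z),\\ \xi_t/2&\text{if }x=z,\ a=a^+,\\ (1-\xi_t)/2&\text{if }x=z,\ a\ne a^+,\\ 0&\text{otherwise.}\end{cases}$$
The algorithm's guarantees continue to hold after averaging over $\xi$. Since $\pi_t$ is independent of $\xi_t$, its expected regret against a fixed policy can be computed with the mean losses.

Compare with the policy that follows $\sigma$, except that it takes a best action at $z$. Its values lie in $[0,\frac14]$. Relative to this policy, leaving $\sigma$ before layer $k(z)$ raises the $Q$-value by at least $\frac12$. A wrong action at $z$ raises it by $\Delta$, and no action lowers it.

Let $F=\sum_t\pi_t(a^+|z)$. Identity (1) gives, for every $y$,
$$\mathbb E_+\sum_t\Pr\big[\pi_t,\text{ started at }y,\text{ leaves }\sigma\text{ before layer }k(z)\big]\le2r(y),\tag{2}$$
and
$$\Delta\,\mathbb E_+[T-F]\le r(z),\qquad\Delta\,\mathbb E_-[F]\le r(z).\tag{3}$$
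When $r(y)=T$, inequality (2) holds trivially.

**Lemma 4.1.** *The number $N$ of episodes that visit $z$ satisfies $\mathbb E_+N\le n$.*

*Proof.* Run the algorithm in environment $+$ and pick $t$ uniformly. Draw $\tau(x)\sim\pi_t(\cdot|x)$ independently for $k(x)<k(z)$, and set $\tau=\sigma$ elsewhere. Then $\mathbb E_+N=T\,\mathbb E\,q^\tau(z)$.

If $\tau(x)\ne\sigma(x)$, then $\tau$ started at $y$ leaves $\sigma$ with probability at least $q^\sigma(x|y)$. So (2) gives $\Pr[\tau(x)\ne\sigma(x)]\,q^\sigma(x|y)\le2r(y)/T$ for all $y$. That is,
$$\Pr[\tau(x)\ne\sigma(x)]\le2f^\sigma(x).$$
In particular, almost surely $\tau$ does not deviate at any state with $f^\sigma(x)=0$.

By the choice of $\sigma$, we have $q^\tau(z)\le\alpha_r(z)/f^\sigma(\tau)$. Moreover, $1/f^\sigma(\tau)\le1+\sum_{x\in\{\tau\ne\sigma\}}1/f^\sigma(x)$. Taking expectations,
$$\mathbb E\,q^\tau(z)\le\alpha_r(z)\,(1+2|X^\circ|)\le2|X|\,\alpha_r(z).\qquad\square$$

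*Proof of Theorem 3.1.* The learner observes $\xi_t$ only when it visits $z$. By the chain rule, the KL divergence between the laws of the interaction in the two environments is
$$\mathbb E_+[N]\cdot\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)\le16\Delta^2n=\tfrac19 .$$
By Pinsker's inequality, their total variation distance is at most $\frac14$. Hence $\mathbb E_+F-\mathbb E_-F\le T/4$. Adding the two inequalities in (3) gives $2r(z)\ge3\Delta T/4$, so $r(z)\ge T/(32\sqrt n)$. $\square$

## 5 Our Algorithm

The algorithm maintains a base policy $\mu_t$. In each episode it picks a target state and tries to reach it by an affordable detour. From the target's layer onward it follows $\mu_t$.

### 5.1 Confidence sets

Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$. Let $\bar P_t$ be the empirical transition function, taken to be uniform at unvisited pairs. The set $\mathcal P_t$ consists of all transition functions $P'$ with
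$$\Big|\sqrt{P'(x'|x,a)}-\sqrt{\bar P_t(x'|x,a)}\Big|\le\sqrt{\frac{\iota}{\max\{1,N_t(x,a)\}}}\qquad\text{for all }x,a,x'.$$
We write $\overline q_t^{\,\pi}(x|y)$ and $\underline q_t^{\,\pi}(x|y)$ for the maximum and the minimum of $q^{P',\pi}(x|y)$ over $P'\in\mathcal P_t$.

### 5.2 Detours

Draw $\sigma_t(x)\sim\mu_t(\cdot|x)$ independently for all $x$. Define $\hat f_t$ as $f^{\sigma_t}$ in Definition 3.1, with $\underline q_t^{\,\sigma_t}$ in place of $q^{\sigma_t}$. For each $z\in X^\circ$ choose
$$\tau_t^z\in\arg\max_\tau\ \hat f_t(\tau)\,\overline q_t^{\,\tau}(z).\tag{4}$$

Before layer $k(z)$, the policy $\pi_t^{z,1}$ follows $\tau_t^z$ and the policy $\pi_t^{z,0}$ follows $\sigma_t$. From layer $k(z)$ onward, both follow $\mu_t$ with fresh randomness. They are selected with probabilities
$$\lambda_t^{z,1}=\frac{\hat f_t(\tau_t^z)}{|X^\circ|},\qquad\lambda_t^{z,0}=\frac{1-\hat f_t(\tau_t^z)}{|X^\circ|}.$$

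Call a visit to $x$ *usable* if the selected target $z$ has $k(z)\le k(x)$. Given the past and $\sigma_t$, a usable visit to $x$ has probability
$$p_t(x)=\sum_{z:\,k(z)\le k(x)}\ \sum_{j\in\{0,1\}}\lambda_t^{z,j}\,q^{\pi_t^{z,j}}(x).$$
Replacing $q$ by $\overline q_t$ or $\underline q_t$ defines the computable quantities $\overline p_t(x)$ and $\underline p_t(x)$.

### 5.3 Updating the base policy

Define the learning rates, weights and bonuses by
$$\eta_t(x)=\Big(T+\sum_{s<t}w_s(x)\Big)^{-1/2},\qquad w_t(x)=\frac1{\overline p_t(x)+\eta_t(x)},\qquad b_t(x)=1-\underline p_t(x)\,w_t(x).$$
Note that $b_t(x)\in[0,1]$.

Let $I_t(x,a)$ indicate a usable visit to $x$ with action $a$. Let $G_t(x)\in[0,1]$ be the loss suffered from layer $k(x)$ onward, divided by $L$. The loss estimate is
$$\hat Q_t(x,a)=\frac{w_t(x)\,I_t(x,a)\,G_t(x)}{\mu_t(a|x)+\eta_t(x)w_t(x)} .$$

The bonuses are propagated backward from $B_t(x_L)=0$ by
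$$B_t(x,a)=b_t(x)+\max_{P'\in\mathcal P_t}\sum_{x'}P'(x'|x,a)B_t(x'),\qquad B_t(x)=\sum_a\mu_t(a|x)B_t(x,a).$$
Finally, let $K=3|A|+7\iota$ and
$$g_t(x,a)=\hat Q_t(x,a)+K\big(L-B_t(x,a)\big)\ge0 .$$

> **Algorithm 1: Budgeted Detours**
>
> **Parameters:** $X$, $A$, $T$, budget $r$, confidence parameter $\delta$.
>
> For $t=1,\dots,T$:
> 1. Set $\mu_t(a|x)\propto\exp\big(-\eta_t(x)\sum_{s<t}g_s(x,a)\big)$ for every $x$.
> 2. Draw $\sigma_t$ and solve (4) for every $z$.
> 3. Draw $(z,j)\sim\lambda_t$ and play $\pi_t=\pi_t^{z,j}$.
> 4. Compute $w_t$ and $g_t$, and update the counters.

Appendix A gives a polynomial-time implementation.

## 6 Regret Analysis

The analysis uses at most $6|X|^2|A|T$ concentration inequalities, each failing with probability at most $e^{-\iota}$. There are at most $2|X|^2|A|T+1$ in Appendix B, $4T(|A|+1)|X|$ in Appendix C, and $|X|$ in Lemma 6.5. The statements below refer to the event, of probability at least $1-\delta$, on which all of them hold.

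We measure the error of the model by
$$e_t(\pi,y)=4L|X|\iota\sum_{x,a}\frac{q^\pi(x|y)\,\pi(a|x)}{\max\{1,N_t(x,a)\}},\qquad e_t=\sum_{z,j}\lambda_t^{z,j}\,e_t(\pi_t^{z,j},x_0).$$
The next two lemmas are proved in Appendices B and C.

**Lemma 6.1.** *For all $t$ we have $P\in\mathcal P_t$. For all $P'\in\mathcal P_t$ and all $\pi,x,y$,*
$$\Big|\sqrt{q^{P',\pi}(x|y)}-\sqrt{q^{\pi}(x|y)}\Big|\le\sqrt{e_t(\pi,y)} .$$
*In particular, each of these two probabilities is at most twice the other plus $2e_t(\pi,y)$. Moreover,*
$$\sqrt{\overline p_t(x)}-\sqrt{\underline p_t(x)}\le2\sqrt{e_t},\qquad\sum_te_t\le D:=16L|X|^2|A|\iota^2 .$$

**Lemma 6.2.** *For every state $y$ and policy $\pi$,*
$$\sum_t\big(V^{\mu_t}(y;\ell_t)-V^\pi(y;\ell_t)\big)\le LK\sum_tB_t(y)+2K^2L^4\sqrt T .$$

Now fix $y$ with $\alpha_r(y)>0$ and put $\gamma=\alpha_r(y)/(4|X|)$. Call episode $t$ *good* if $e_t\le\gamma$. By the Cauchy–Schwarz inequality,
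$$\sum_t\sqrt{e_t/\gamma}\le\sqrt{DT/\gamma}.\tag{5}$$
We first show that the detours reach $y$ often enough.

**Lemma 6.3.** *In good episodes, $p_t(y)\ge\gamma$. In all episodes, $\min\{1,e_t(\mu_t,y)\}\le\sqrt{e_t/\gamma}$.*

*Proof.* Since $P\in\mathcal P_t$, we have $\hat f_t\ge f^{\sigma_t}$ and $\overline q_t\ge q$. So the maximum in (4) for the target $y$ is at least $\alpha_r(y)$. The policies $\tau_t^y$ and $\pi_t^{y,1}$ agree before layer $k(y)$, and Lemma 6.1 gives
$$p_t(y)\ge\lambda_t^{y,1}\Big(\tfrac12\,\overline q_t^{\,\tau_t^y}(y)-e_t(\pi_t^{y,1},x_0)\Big)\ge2\gamma-e_t .$$
This proves the first claim.

After a usable visit to $y$ the learner follows $\mu_t$. Hence
$$e_t\ge p_t(y)\,e_t(\mu_t,y),\qquad p_t(x)\ge p_t(y)\,q^{\mu_t}(x|y).\tag{6}$$
In a good episode it follows that $e_t(\mu_t,y)\le e_t/\gamma\le\sqrt{e_t/\gamma}$. In any other episode, $\sqrt{e_t/\gamma}>1$. $\square$

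States after $y$ may be visited far less often than $y$, and so carry much larger bonuses. The next lemma shows that these bonuses cost $y$ no more than its own visit probability warrants.

**Lemma 6.4.** $\sum_tB_t(y)\le16|X|\sqrt{DT/\gamma}$.

*Proof.* If $t$ is not good, then $B_t(y)\le L\le|X|\sqrt{e_t/\gamma}$.

Let $t$ be good. The set $\mathcal P_t$ is a product over state-action pairs, so $B_t(y)=\sum_xq^{P',\mu_t}(x|y)\,b_t(x)$ for some $P'\in\mathcal P_t$. Lemma 6.1 and (6) give
$$B_t(y)\le2\sum_xq^{\mu_t}(x|y)\,b_t(x)+2|X|\sqrt{e_t/\gamma}.$$
Omitting the argument $x$, Lemma 6.1 also gives $\overline p_t-\underline p_t\le4\sqrt{\overline p_te_t}$. Therefore
$$b_t=\eta_tw_t+(\overline p_t-\underline p_t)w_t\le\eta_tw_t+4\sqrt{w_te_t}.$$

Let $v_t(x)=q^{\mu_t}(x|y)\,w_t(x)$. Clearly $v_t(x)\le w_t(x)$. Since $p_t(x)w_t(x)\le1$, (6) also gives $v_t(x)\le1/\gamma$. Thus
$$B_t(y)\le2\sum_x\eta_t(x)v_t(x)+10|X|\sqrt{e_t/\gamma}.$$

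Finally, $w_t\le1/\eta_t\le1/\eta_t^2$, so $\sum_{s\le t}w_s\le2/\eta_t^2$. For each $x$, with all sums taken over good episodes,
$$\sum_t\eta_tv_t\le\sqrt2\sum_t\frac{v_t}{\sqrt{\sum_{s\le t}v_s}}\le2\sqrt2\sqrt{\sum_tv_t}\le3\sqrt{T/\gamma}.$$
Summing over $x$ and using (5) finishes the proof. $\square$

It remains to pay for the detours.

**Lemma 6.5.**
$$\sum_t\big(V^{\pi_t}(y;\ell_t)-V^{\mu_t}(y;\ell_t)\big)\le2L|X|\Big(r(y)+\sqrt{DT/\gamma}\Big)+L\sqrt{T\iota}.$$

*Proof.* Condition on the past and on $\ell_t$, and fix a target $z$. The draw of $\sigma_t$ is conditionally independent of $\ell_t$, so the mean of $V^{\pi_t^{z,0}}(y;\ell_t)$ is $V^{\mu_t}(y;\ell_t)$.

By coupling, switching to $\pi_t^{z,1}$ adds at most $L\sum_{x\in\{\tau_t^z\ne\sigma_t\}}q^{\sigma_t}(x|y)$. The switch has probability $\hat f_t(\tau_t^z)$, which is at most $\hat f_t(x)$ for every $x$ in this sum. By Lemma 6.1 and the definition of $\hat f_t$,
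$$\hat f_t(x)\,q^{\sigma_t}(x|y)\le2\hat f_t(x)\,\underline q_t^{\,\sigma_t}(x|y)+2e_t(\sigma_t,y)\le\frac{2r(y)}T+2e_t(\sigma_t,y).$$

The mean of $e_t(\sigma_t,y)$ is $e_t(\mu_t,y)$, and all values lie in $[0,L]$. So the conditional mean of the $t$-th term of the lemma is at most
$$2L|X|\Big(\frac{r(y)}T+\min\{1,e_t(\mu_t,y)\}\Big).$$
Now apply Lemma 6.3, inequality (5) and the Azuma–Hoeffding inequality. $\square$

*Proof of Theorem 3.2.* Lemmas 6.2, 6.4 and 6.5 give
$$R_T(y)\le2L|X|\,r(y)+18LK|X|\sqrt{DT/\gamma}+3K^2L^4\sqrt T .$$
Here $\sqrt{DT/\gamma}=8\iota\sqrt{L|X|^3|A|T/\alpha_r(y)}$. The claim follows from $K=O(|A|\iota)$, $L\le|X|$ and $\alpha_r(y)\le1$. $\square$

## 7 Conclusions and Future Work

The reachability assumption of [1] is exactly the condition for $\tilde O(\sqrt T)$ regret from all states. Its budgeted version describes every trade-off between states. Up to polynomial factors, these trade-offs are the same for i.i.d. losses with known dynamics as for adversarial losses with unknown dynamics.

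We did not determine the optimal dependence on $L$, $|X|$ and $|A|$. At the initial state, our polynomial factor is larger than that of [3, 4]. It would be interesting to combine their minimax rate with optimal exponents at all other states.

## A Efficient implementation of "Budgeted Detours"

For each $(x,a)$, the set $\mathcal P_t$ restricts $P'(\cdot|x,a)$ to the intersection of a box with the simplex. A linear function is optimized over this set by sorting, as in [2]. So $\overline q_t$, $\underline q_t$ and $B_t$ can be computed by backward induction.

To solve (4), try each threshold $f\in\{\hat f_t(x):x\in X^\circ\}\cup\{1\}$. Maximize $\overline q_t^{\,\tau}(z)$ by backward induction, allowing any action at states with $\hat f_t(x)\ge f$ and only $\sigma_t(x)$ elsewhere. Keep the threshold for which $f$ times this maximum is largest. This is exact because $\hat f_t(\tau)$ is always one of the thresholds. The minimum over $\sigma$ in Definition 3.1 is never computed.

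## B Distance between occupancy measures

We prove Lemma 6.1. Its main inequality is a Hellinger analogue of [1, Lemma E.2].

*Confidence sets.* Chernoff's bound and the inequality $\mathrm{kl}(u,p)\ge(\sqrt u-\sqrt p)^2$ show that the mean $\bar p$ of $n$ Bernoulli$(p)$ samples satisfies $|\sqrt{\bar p}-\sqrt p|\le\sqrt{\iota/n}$, except with probability $2e^{-\iota}$. Applying this to every transition and every $n\le T$ gives $P\in\mathcal P_t$.

Let $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. For $P'\in\mathcal P_t$ it follows that
$$H^2\big(P(\cdot|x,a),P'(\cdot|x,a)\big)\le\frac{4|X|\iota}{\max\{1,N_t(x,a)\}} .$$

*Occupancy measures.* Let $\nu_k$ be the law of the trajectory of $\pi$ from $y$ when transitions out of layers before $k$ use $P$, and all others use $P'$. The laws $\nu_k$ and $\nu_{k+1}$ differ in a single transition, so
$$H^2(\nu_k,\nu_{k+1})=\sum_{x\in X_k,\,a}q^\pi(x|y)\,\pi(a|x)\,H^2\big(P(\cdot|x,a),P'(\cdot|x,a)\big).$$
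The triangle and Cauchy–Schwarz inequalities give $H^2(\nu_{k(y)},\nu_L)\le e_t(\pi,y)$. For any event $E$, the reverse triangle inequality gives $|\sqrt{\nu(E)}-\sqrt{\nu'(E)}|\le H(\nu,\nu')$. This proves the first inequality of the lemma.

The reverse triangle inequality, now with weights $\lambda_t^{z,j}$, shows that $\sqrt{\overline p_t(x)}$ and $\sqrt{\underline p_t(x)}$ are both within $\sqrt{e_t}$ of $\sqrt{p_t(x)}$.

*Total error.* Let $\mathbb E_t$ denote expectation given the past, $\ell_t$ and $\sigma_t$. Let $Z_t\in[0,L]$ be the sum of $1/\max\{1,N_t(x,a)\}$ along the $t$-th trajectory. Then $e_t=4L|X|\iota\,\mathbb E_tZ_t$, and
$$\sum_tZ_t\le|X||A|(2+\ln T)\le|X||A|\iota .$$
Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_t\big(\mathbb E_tZ_t/(2L)-Z_t/L\big)$ is a supermartingale. So, except with probability $e^{-\iota}$,
$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2L\iota\le4|X||A|\iota .\qquad\square$$

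## C Proof of Lemma 6.2

Fix a state $x$ and an action $a^*$, and omit $x$ from the notation. Let
$$Q_t(a)=\frac{Q^{\mu_t}(x,a;\ell_t)}L,\qquad\rho_t=p_tw_t,\qquad Y_t=w_tG_t\sum_aI_t(a),\qquad S_t=\sum_a\hat Q_t(a).$$
A usable visit is followed by $\mu_t$, so $\mathbb E_t[w_tI_t(a)G_t]=\rho_t\,\mu_t(a)\,Q_t(a)$.

For nonnegative losses and nonincreasing learning rates, exponential weights satisfies [16, proof of Theorem 3.1]
$$\sum_t\big(\langle\mu_t,g_t\rangle-g_t(a^*)\big)\le\frac{\ln|A|}{\eta_T}+\sum_t\frac{\eta_t}2\sum_a\mu_t(a)\,g_t(a)^2 .$$
We have $\mu_t(a)\hat Q_t(a)\le w_t$ and $\eta_t\le T^{-1/2}$. So the last sum is at most $\sum_t\eta_tw_tS_t+K^2L^2\sqrt T$. Also, $\langle\mu_t,\hat Q_t\rangle=Y_t-\eta_tw_tS_t$.

Put $c_t(a)=\mathbf 1\{a=a^*\}+2\eta_tw_t\le3$ and $d_t=B_t(x)-B_t(x,a^*)$. We obtain
$$\sum_t\big(Y_t-\langle c_t,\hat Q_t\rangle-Kd_t\big)\le\frac\iota{\eta_T}+K^2L^2\sqrt T.\tag{7}$$

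Fix $\theta>0$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $\mathbb E_tY_t^2\le\rho_tw_t$, the exponential supermartingale bound gives, except with probability $e^{-\iota}$,
$$\sum_t\rho_t\langle\mu_t,Q_t\rangle\le\sum_tY_t+\frac\theta2\sum_t\rho_tw_t+\frac\iota\theta.\tag{8}$$

For the other tail we follow [13]. Let $U_t=\theta\sum_ac_t(a)\,w_tI_t(a)G_t/\mu_t(a)$, a sum with at most one nonzero term. If $3\theta\le\eta_t$, then
$$\theta\langle c_t,\hat Q_t\rangle\le\frac{U_t}{1+U_t}\le\ln(1+U_t).$$
Since $\mathbb E_tU_t=\theta\rho_t\langle c_t,Q_t\rangle$, we have, except with probability $e^{-\iota}$,
$$\sum_{t:\,3\theta\le\eta_t}\big\langle c_t,\ \hat Q_t-\rho_tQ_t\big\rangle\le\frac\iota\theta.\tag{9}$$

Next, $1/\eta_{t+1}-1/\eta_t\le\eta_tw_t/2$, and therefore
$$\frac1{\eta_T}\le\sqrt T+\frac12\sum_t\eta_tw_t\le2T.\tag{10}$$
We require (8) and (9) for every power of two in $(\frac1{12T},\frac13]$, of which there are at most $4T$. We use the one in $(\eta_T/6,\eta_T/3]$. For this value, (9) includes all episodes.

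Since $P\in\mathcal P_t$, we have $0\le1-\rho_t\le b_t$. Also $\eta_tw_t\le b_t$ and $\sum_tw_t\le2/\eta_T^2$. Combining (7)–(10),
$$\begin{aligned}\sum_t\big(\langle\mu_t,Q_t\rangle-Q_t(a^*)-Kd_t\big)&\le\sum_t\big(1-\rho_t+2|A|\eta_tw_t\big)+\frac{14\iota}{\eta_T}+K^2L^2\sqrt T\\&\le K\sum_tb_t+2K^2L^2\sqrt T.\end{aligned}\tag{11}$$

Multiply (11) by $q^\pi(x|y)\,\pi(a^*|x)$ and sum over $(x,a^*)$. These weights total at most $L$. By (1), the terms involving $Q_t$ add up to $\frac1L\sum_t\big(V^{\mu_t}(y;\ell_t)-V^\pi(y;\ell_t)\big)$. Since $P\in\mathcal P_t$,
$$d_t+b_t(x)\le B_t(x)-\sum_{x'}P(x'|x,a^*)\,B_t(x').$$
The weighted sum of the right-hand side telescopes to $B_t(y)$. Multiplying by $L$ proves the lemma. $\square$

## D Proofs of the corollaries

*Proof of Corollary 3.2.* (i) Let $r(y)$ be the smaller of $T$ and the supremum of the algorithm's expected regret from $y$. The algorithm meets $r$, and $r(x_0)\le R$. Choose $\sigma$ and $z$ with $q^\sigma(z)=\alpha$. By coupling, every $\tau$ satisfies
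$$f^\sigma(\tau)\,q^\tau(z)\le\alpha+\sum_{x\in\{\tau\ne\sigma\}}f^\sigma(x)\,q^\sigma(x)\le\alpha+\frac{|X|R}T .$$
So $2|X|T\alpha_r(z)\le2|X|^2(\alpha T+R)$. Apply Theorem 3.1 and note that $32\sqrt2<46$.

(ii) For $r\equiv R$ we have $f^\sigma\ge R/T$. Taking $\tau=\sigma$, or taking $\tau$ to maximize $q^\tau(z)$, shows that $\alpha_r(z)\ge\max\{\alpha,mR/T\}$. Also $\alpha_r(x_0)=1$. Apply Theorem 3.2. $\square$

*Proof of Corollary 3.3.* Let $r(y)=T^{c(y)}$. The positive probabilities in Definition 3.1 do not depend on $T$. So $T\alpha_r(z)=\Theta(T^{\beta_c(z)})$ and
$$\sqrt{T/\alpha_r(z)}=\Theta\big(T^{1-\beta_c(z)/2}\big).$$
Theorem 3.2 with $\delta=1/T$ gives sufficiency. Increasing a budget by a factor of at most $\Lambda\ge1$ increases $\alpha_r$ by a factor of at most $\Lambda$. Logarithmic factors therefore do not affect the exponents, and Theorem 3.1 gives necessity.

For $c\equiv\frac12$ the condition says that $\beta_c(z)=1$ for all $z$. This holds exactly when $q^\sigma(z)>0$ for all $\sigma$ and $z$. $\square$

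*Proof of Corollary 3.4.* Let $Y=\{y:c(y)=\frac12\}$. Let $Y^\sigma$ be the set of states that $\sigma$ can reach from $Y$, including $Y$ itself. By Corollary 3.3, $c$ is not achievable exactly when there are $\sigma$ and $z\in Y$ such that every positive-probability path from $x_0$ to $z$ leaves $\sigma$ at a state of $Y^\sigma$. Given $(\sigma,z)$, a graph search checks this. So the problem is in coNP.

For hardness, take a CNF formula in $n$ variables and let $A=\{0,1\}$. The transitions are as follows.

- From $x_0$, both actions lead uniformly to $y_1,\dots,y_n$ and a state $h$.
- Layer 2 has one state for each clause and a sink. From $h$, both actions lead to a uniform clause. From $y_i$, action $a$ leads uniformly to the sink and the clauses satisfied by setting variable $i$ to $a$.
- Layer 3 has a state $z$ and a second sink. Action 1 at a clause leads to $z$, and all other choices in layer 2 lead to the second sink. Layer 3 leads to $x_4$.

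Let $Y=\{y_1,\dots,y_n,z\}$. Every policy reaches each $y_i$, so only $z$ can violate the condition. A clause belongs to $Y^\sigma$ exactly when the assignment $(\sigma(y_i))_i$ satisfies it.

If the formula is satisfiable, let $\sigma$ encode a satisfying assignment and play 0 at all clauses. Every path to $z$ then leaves $\sigma$ at a clause in $Y^\sigma$, so $c$ is not achievable.

If the formula is unsatisfiable, every $\sigma$ leaves some clause outside $Y^\sigma$. The path through $h$ and that clause reaches $z$ without leaving $\sigma$ in $Y^\sigma$, so $c$ is achievable. $\square$
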